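# Equal Posteriors without Symmetry in Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The design of ExpressGNN (Zhang et al., 2020) is supported by a theorem asserting that two latent facts have equal posteriors in every Markov Logic Network (MLN) exactly when a symmetry of the knowledge graph maps one to the other. The "only if" direction is false. In this paper, we determine how much of it can be recovered. Consider knowledge graphs with $M$ entities and at most $j$ facts observed to be false. For each fixed $j$, the largest possible number of pairwise non-isomorphic latent facts that share their exact posterior in every constant-free MLN is $M^{j+1}$, up to polylogarithmic factors. The upper bound holds for all arities, and the matching construction uses logarithmic arity. With binary predicates alone, the number is $O(M\log M)$ when all observations are positive, but three negative facts raise it to $\Theta(M^2)$. Our examples are sparse, and color refinement distinguishes all of their entities.

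## 1 Introduction

An MLN turns weighted logic rules into a distribution over the completions of a knowledge graph (Richardson & Domingos, 2006). Since there are many latent facts, inference methods try to share computation or parameters among facts with equal posteriors. This makes it useful to know which equalities are forced by the knowledge graph alone, whatever the rules are.

Zhang et al. (2020, Sec. 5.1) propose an answer: the forced equalities are those given by automorphisms. They infer that an inference network should separate all non-isomorphic facts, which motivates adding tunable embeddings to a graph neural network (GNN). Automorphisms do force equal posteriors. The converse, however, fails on three entities (Sec. 4.1).

A small counterexample leaves open whether the characterization is nearly right. If each class of equal posteriors contained only a few automorphism orbits, little would be lost by working with orbits.

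In this paper, we bound the number of orbits in one class and construct knowledge graphs that nearly attain the bound. The answer is governed by the number $j$ of negative observations:

- *A valid converse:* For fixed $j$, a class contains $O((M\log M)^{j+1})$ orbits, regardless of the predicates, their arities and the number of positive facts.
- *Near-optimality:* For fixed $j$, a class can contain $\Omega((M/\log M)^{j+1})$ orbits, using arity $O(\log M)$. Both bounds have explicit forms for all $j<M$.
- *Collapse at bounded arity:* With arity at most $r$, for fixed $r\ge2$, a class can contain $\Theta(M^r)$ orbits once $j\ge r+1$. This is impossible for $j\le r-2$.
- *Separation from message passing:* In these examples, color refinement gives each entity its own color. An ideal vanilla GNN therefore separates facts that no MLN separates.

## 2 Related Work

**Lifted inference.** Bui et al. (2013) show that variables in one automorphism orbit of a graphical model have equal marginals, and apply this to MLNs. Bui et al. (2012) and Niepert & Van den Broeck (2014) obtain tractable inference from symmetries that a model has before evidence is added. Our question is how far the orbits of the evidence can be from the equalities shared by all MLNs.

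**Graph neural networks.** Color refinement bounds the distinguishing power of message passing, and injective updates attain the bound (Xu et al., 2019; Morris et al., 2019). Zhang et al. (2019; 2020) give examples in which GNN embeddings make too few distinctions for MLN inference. Those examples are unaffected by our results, which exhibit a gap in the opposite direction.

**Pseudosimilarity.** Two vertices or edges of a graph are pseudosimilar if deleting either gives the same graph up to isomorphism, although no automorphism relates them. The phenomenon goes back to Harary & Palmer (1966), and Godsil & Kocay (1982) explain it by symmetries of a larger graph. Kimble et al. (1981) and Lauri (1997; 2003) construct large mutually pseudosimilar sets. This is the closest earlier work, and we borrow its idea of a symmetry that appears when one element is added or removed. For $j=0$, our problem is the relational version of mutually pseudosimilar edges, taken in the complement. We know of no earlier bounds for $j\ge1$, where $2^j$ isomorphism types must be matched at once.

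**Counting and parity gadgets.** Our criterion for equal posteriors uses the relation between homomorphism counts and injective counts (Lovász, 1967). The upper bound compares a power of two with $M!$, as Müller (1977) does for edge reconstruction. The construction is assembled from the parity gadgets of Cai et al. (1992).

## 3 Preliminary

**Knowledge graph.** Let $\mathcal C$ be a set of $M\ge2$ entities, and fix finitely many predicates. A *fact* is a predicate applied to a tuple of entities, and a *world* is a set of facts. A knowledge graph $\mathcal K$ specifies disjoint sets $P$ and $N$ of *positive* and *negative* facts, observed to be true and false respectively. All other facts are *latent*, as in the open-world setting of Zhang et al. The evidence $\mathcal O$ is the event that the world contains $P$ and avoids $N$. Logarithms are to base two.

**Isomorphism.** Permutations of $\mathcal C$ act on facts and on worlds. The *type* of a world is its orbit under this action. A function on worlds is *invariant* if it depends only on the type. An *automorphism* of $\mathcal K$ is a permutation preserving both $P$ and $N$, and $\mathcal K$ is *rigid* if the identity is its only automorphism. Two latent facts are *isomorphic* if an automorphism maps one to the other.

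**Markov Logic Networks.** An MLN is a finite set of formulae $f$ with real weights $w_f$. A formula is a Boolean combination of predicates applied to variables. If $n_f(\omega)$ counts the assignments of entities to variables that make $f$ true in the world $\omega$, then

$$\Pr(\omega)\propto\exp\Big(\sum_f w_f\,n_f(\omega)\Big).$$

Formulae do not name individual entities; otherwise even isomorphic facts could have different posteriors. The *posterior* of a latent fact $e$ is the exact probability $\Pr(e\in\omega\mid\mathcal O)$.

**Color refinement.** The factor graph of $\mathcal K$ joins each observed fact to its arguments by edges labeled with the argument position. Initially all entities have one color, and each fact is colored by its predicate and truth value. Color refinement repeatedly splits classes according to the multiset of pairs (edge label, neighbor color), until the partition is stable. If every entity ends in a class of its own, then $\mathcal K$ is rigid.

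## 4 Tied Facts in Markov Logic Networks

In this section, we identify the facts that no MLN separates and bound their number up to isomorphism.

### 4.1 Equal posteriors without an automorphism

**Example.** Take entities $a,b,c$ and positive facts $\mathtt F(a,b)$, $\mathtt F(b,c)$, $\mathtt F(c,a)$ and $\mathtt S(a)$.

- An automorphism fixes $a$ and preserves the directed cycle. So the graph is rigid, and $\mathtt S(b)$ and $\mathtt S(c)$ are not isomorphic.
- The rotation $a\mapsto b\mapsto c\mapsto a$ maps $P\cup\{\mathtt S(c)\}$ to $P\cup\{\mathtt S(b)\}$. Every MLN is invariant, so $\Pr(\mathtt S(b),\mathcal O)=\Pr(\mathtt S(c),\mathcal O)$, and the two posteriors agree.

This contradicts the "only if" direction of the theorem of Zhang et al. Their argument seeks a formula under which the two variables have different neighborhoods in the ground network. Different neighborhoods need not give different marginals.

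**Definition 4.1.** Two latent facts are *tied* if they have the same posterior in every MLN. Let $\operatorname{tie}(\mathcal K)$ be the largest size of a set of latent facts that are pairwise tied and pairwise non-isomorphic. Let $\operatorname{tie}(M,j)$ be its maximum over knowledge graphs with $M$ entities and at most $j$ negative facts. We write $\operatorname{tie}_r(M,j)$ when all predicates have arity at most $r$.

The claimed characterization would give $\operatorname{tie}(M,j)=1$. For a correct criterion, define the *deck* of a latent fact $e$ as the multiset of types of the worlds

$$P\cup F\cup\{e\},\qquad F\subseteq N.$$

**Lemma 1.** *Two latent facts are tied if and only if their decks are equal. In that case, their posteriors agree under every invariant distribution with $\Pr(\mathcal O)>0$.*

The proof is in Appendix A. By the second statement, quantifiers and additional hidden predicates cannot break a tie.

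### 4.2 An upper bound

**Theorem 2.** *Let $\mathcal K$ have $M$ entities and $j$ negative facts. Put $h=j+1$ and $\lambda=\lfloor h+\log M!\rfloor$. Then*

$$\operatorname{tie}(\mathcal K)\le h\binom{\lambda}{h}.$$

A latent fact and the negative facts span an $h$-dimensional cube of worlds. For tied facts, all these cubes and their relabelings lie in one family of at most $2^hM!$ worlds. Such a family has a member with few neighbors, and each cube can be relabeled to pass through that member. Appendix B gives the proof.

## 5 Knowledge Graphs with Many Tied Facts

We now show that Theorem 2 is nearly optimal. The construction consists of $j+1$ *boxes*, one for the query and one for each negative fact. A box has slots, and a slot can hold a *token*, which is a fact encoding a binary vector. A parity circuit couples the sum of these vectors to the labeling of the slots.

Each box can change the circuit's values in two ways. If all its slots are filled alike, we can translate the slots. If one slot is empty, we can instead shift the vector of that slot, which moves no token. In each world of the deck, one of these two operations is available in each box. Neither preserves the evidence, because a negative fact marks both a slot and a vector.

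### 5.1 Construction

**Parameters.** Fix integers $j\ge0$, $r\ge1$, $d\ge1$ and $d_0\ge0$ with $D:=d_0+jd\ge1$. Put $d_i=d$ for $1\le i\le j$. Partition $I=\{1,\dots,D\}$ into sets $I_0,\dots,I_j$ with $|I_i|=d_i$. Let $V=\mathbb F_2^I$, and let $V_i$ be the subspace supported on $I_i$. We write $z^{(i)}$ for the component of $z\in V$ in $V_i$.

The slots of box $i$ are the elements of $V_i$. Its tokens carry vectors from the subspace $Z_i\subseteq V$ supported on $J_i$, where

$$J_0=I,\qquad J_i=I_i\quad(1\le i\le j).$$

Put $\ell_i=|J_i|$ and $r_i=\min(r,\ell_i)$. Split $J_i$ into nonempty parts $J_{i,1},\dots,J_{i,r_i}$, each of size at most $\lceil\ell_i/r\rceil$.

For $0\le q\le d_i$, a *cell* of depth $q$ is a subset of $V_i$ obtained by fixing the first $q$ coordinates in $I_i$. The cells form a binary tree with root $V_i$ and singleton leaves. Translations of $V_i$ act as automorphisms of this tree.

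**Wires and gates.** There is a *position wire* $p_t$ for each $t\in I$. There is a *sum wire* $s_{i,t,A}$ for each box $i$, each $t\in J_i$ and each cell $A$ of $V_i$. A *gate* is a set of wires of one of two forms:

- a *tree gate* $\{s_{i,t,A},s_{i,t,A'},s_{i,t,A''}\}$, where $A',A''$ are the children of $A$;
- a *link gate* $\{p_t\}\cup\{s_{i,t,V_i}: 0\le i\le j,\ t\in J_i\}$, for $t\in I$.

Every gate has two or three wires.

**The frame.** We build an undirected graph on the following entities.

- Each wire $w$ gives two adjacent entities $(w,0)$ and $(w,1)$.
- Each gate $\gamma$ gives an entity $(\gamma,\alpha)$ for every $\alpha:\gamma\to\mathbb F_2$ with sum zero. It is adjacent to $(w,\alpha(w))$ for all $w\in\gamma$.
- Each slot $u\in V_i$ gives an entity $b_{i,u}$, adjacent to $(p_t,u_t)$ for all $t\in I_i$.
- Each slot $u\in V_i$ gives a *port* $(i,u,a,\alpha)$ for every $1\le a\le r_i$ and $\alpha\in\mathbb F_2^{J_{i,a}}$. It is adjacent to $b_{i,u}$ and to $(s_{i,t,\{u\}},\alpha_t)$ for all $t\in J_{i,a}$.

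The *sort* of an entity consists of its kind and the indices in the following table.

| Kind | Indices recorded |
|---|---|
| position wire; link gate | $t$ |
| sum wire; tree gate | $i$, $t$, depth of $A$ |
| slot | $i$ |
| port | $i$, $a$ |

We record every edge in both directions with a binary predicate $\mathtt{Adj}$. We add one entity for each sort and arrange these entities in a directed path with a binary predicate $\mathtt{Next}$. A binary predicate $\mathtt{Sort}$ connects each original entity to the entity of its sort. These facts form the *frame*. The path may be lengthened to reach any larger number of entities.

**Evidence and queries.** Box $i$ has a predicate $\mathtt T_i$ of arity $r_i$. For $u\in V_i$ and $z\in Z_i$, the token $\mathtt T_i[u,z]$ is the fact whose $a$-th argument is the port $(i,u,a,z|_{J_{i,a}})$. Set

$$
\begin{aligned}
P&=\text{frame}\ \cup\ \{\mathtt T_i[u,0]:0\le i\le j,\ u\in V_i\setminus\{0\}\},\\
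N&=\{\mathtt T_i[0,0]:1\le i\le j\}.
\end{aligned}
$$

The queries are the $2^D$ distinct latent facts $e_z=\mathtt T_0[0,z]$, for $z\in V$.

**Proposition 3.** *For every integer*

$$M\ \ge\ 18\sum_{i=0}^{j}r_i\,2^{\,d_i+\lceil \ell_i/r\rceil},\tag{1}$$

*the construction gives a knowledge graph with $M$ entities, $j$ negative facts, $O(M\log M)$ positive facts and arity at most $\max(2,r)$. All $2^D$ queries are tied, and color refinement distinguishes all entities.*

The proof is in Appendix C.

### 5.2 The number of tied facts

Choosing the parameters gives our main results (see Appendix D).

**Theorem 4.** *Let $M\ge2$ and $1\le h=j+1\le M$. Then*

$$\left(\frac{M}{144\,h\log M}\right)^{h}\ \le\ \operatorname{tie}(M,j)\ \le\ \left(\frac{12\,M\log M}{h}\right)^{h}.$$

*The lower bound uses predicates of arity at most $\max(2,h\log M)$.*

**Theorem 5.** *Fix $r\ge2$ and put $\rho=r/(r+1)$. For $0\le j\le r+1$, as $M\to\infty$,*

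$$\operatorname{tie}_r(M,j)=\Omega\big(M^{\rho+j\rho^2}\big).$$

*Moreover, $\operatorname{tie}_r(M,j)=\Theta(M^r)$ for $j\ge r+1$, while $\operatorname{tie}_r(M,j)=o(M^r)$ for $j\le r-2$.*

Since $\rho+j\rho^2\ge j+1-(2j+1)/(r+1)$, constant arities already come arbitrarily close to the exponent $j+1$. Table 1 lists the bounds for binary predicates, the case for which ExpressGNN is presented.

| Negative facts | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Lower bound | $M^{2/3}$ | $M^{10/9}$ | $M^{14/9}$ | $M^2$ |
| Upper bound | $M\log M$ | $M^2$ | $M^2$ | $M^2$ |

*Table 1: Our bounds on $\operatorname{tie}_2(M,j)$, up to constant factors. The lower bound for $j=0$ belongs to the classical setting of pseudosimilar edges, and we claim no improvement there.*

In summary, the binary examples have the following properties:

- *One negative fact matters:* It permits polynomially more non-isomorphic tied facts than any amount of positive evidence does.
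- *Three negative facts give a full block:* There are entity sets $A_1,A_2$ of size $\Omega(M)$ such that the posterior of $\mathtt T_0(x,y)$ is constant on $A_1\times A_2$ in every MLN.
- *Orbits miss these equalities:* The knowledge graph is rigid, so its automorphisms merge no two facts in this block.

## 6 Conclusion

Equality of posteriors in all MLNs does not imply isomorphism. With a fixed number $j$ of negative observations, it determines a fact up to isomorphism and a list of $O((M\log M)^{j+1})$ alternatives. For unrestricted arity, this list cannot be shortened by more than a polylogarithmic factor.

We leave open the logarithmic factors and the exact exponents for fixed arity $r$ and $j\le r$. In particular, we do not know whether one or two negative facts already allow $\Omega(M^2)$ non-isomorphic tied facts with binary predicates. Our results concern exact posteriors, and do not address mean-field approximations or the empirical performance of ExpressGNN.

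# Appendix

## A Proof of Lemma 1

For a function $W$ on worlds, put $U_W(X)=\sum_{\omega\supseteq X}W(\omega)$. If $W$ is invariant, so is $U_W$. For a latent fact $e$, inclusion–exclusion gives

$$\sum_{\substack{\omega\supseteq P\cup\{e\}\\ \omega\cap N=\emptyset}}W(\omega)=\sum_{F\subseteq N}(-1)^{|F|}\,U_W(P\cup F\cup\{e\}).\tag{2}$$

The sign of a term is determined by the size of its world, and hence by its type.

($\Leftarrow$) Let $W$ be an invariant distribution. The left side of (2) is $\Pr(e\in\omega,\mathcal O)$, and the right side depends only on the deck of $e$. Equal decks therefore give equal posteriors. Every MLN is invariant and has $\Pr(\mathcal O)>0$.

($\Rightarrow$) We use the following claim, proved below.

> **Claim.** Every positive invariant function on worlds is proportional to the distribution of an MLN.

Suppose $e$ and $e'$ are tied. By the claim, (2) takes the same value for $e$ and $e'$ whenever $W$ is positive and invariant. By linearity, this holds for all invariant $W$.

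Every invariant function $U$ equals $U_W$ for the invariant function

$$W(\omega)=\sum_{Y\supseteq\omega}(-1)^{|Y\setminus\omega|}U(Y).$$

Take $U$ to be the indicator of one type. Then (2) shows that this type has the same multiplicity in both decks.

*Proof of the claim.* For a set of facts $X$, let $\operatorname{inj}_X(\omega)$ count the permutations $\pi$ with $\pi X\subseteq\omega$. The indicators $\mathbf 1[X\subseteq\omega]$ span all functions on worlds. Averaging over permutations shows that the functions $\operatorname{inj}_X$ span all invariant functions.

For a partition $\sigma$ of $\mathcal C$, let $H_{X,\sigma}(\omega)$ count the maps $\varphi:\mathcal C\to\mathcal C$ that are constant on each block of $\sigma$ and satisfy $\varphi X\subseteq\omega$. By Möbius inversion on partitions, $\operatorname{inj}_X$ is a linear combination of the $H_{X,\sigma}$.

If $X$ is empty, $H_{X,\sigma}$ is constant. Otherwise, let $f$ be the conjunction of the facts of $X$, with each entity replaced by a variable for its block. Then $H_{X,\sigma}=M^k n_f$, where $k$ is the number of blocks that do not occur in $f$. Thus every invariant function is a constant plus a finite sum $\sum_f w_fn_f$. Applying this to $\ln W$ proves the claim. ∎

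## B Proof of Theorem 2

Call two worlds *neighbors* if they differ in exactly one fact. We use a standard property of the hypercube:

> Every nonempty family $\mathcal A$ of worlds has a member with at most $\log|\mathcal A|$ neighbors in $\mathcal A$.

This is clear for $|\mathcal A|=1$. Otherwise, split $\mathcal A$ by a fact on which its members disagree. By induction, the smaller part has a member with at most $\log|\mathcal A|-1$ neighbors in that part. It has at most one neighbor in the other part.

Let $E$ be a nonempty set of pairwise tied, pairwise non-isomorphic latent facts. For $e\in E$, consider the cube

$$Q_e=\{P\cup F:F\subseteq N\cup\{e\}\}.$$

The worlds of $Q_e$ that omit $e$ do not depend on $e$. The types of the remaining worlds form the deck of $e$. By Lemma 1, all the cubes $Q_e$ therefore contain the same set of types.

Let $\mathcal A$ consist of all worlds of these types, so that $|\mathcal A|\le2^hM!$. Choose $X\in\mathcal A$ with at most $\lambda$ neighbors in $\mathcal A$. Let $B$ be the set of facts $g$ with $X\triangle\{g\}\in\mathcal A$. Then $|B|\le\lambda$.

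Each cube $Q_e$ contains a world of the same type as $X$. Choose a permutation $\pi_e$ mapping that world to $X$. The cube $\pi_eQ_e$ lies in $\mathcal A$ and contains $X$, so

$$\pi_e(N\cup\{e\})\subseteq B,\qquad \pi_eP=X\setminus\pi_e(N\cup\{e\}).\tag{3}$$

By the first relation, there are at most $h\binom{\lambda}{h}$ possible pairs $(\pi_eN,\pi_e e)$.

Suppose $e,e'\in E$ give the same pair. The second relation in (3) gives $\pi_eP=\pi_{e'}P$. Hence $\pi_{e'}^{-1}\pi_e$ preserves $P$ and $N$ and maps $e$ to $e'$. The members of $E$ are pairwise non-isomorphic, so $e=e'$. Thus $|E|\le h\binom{\lambda}{h}$. ∎

## C Proof of Proposition 3

### C.1 Size

Put $B_i=r_i2^{d_i+\lceil\ell_i/r\rceil}$. We have $\ell_i\le r_i\lceil\ell_i/r\rceil$, and $x\le2^{x-1}$ for positive integers $x$. Hence $\ell_i2^{d_i}\le B_i/2$.

Box $i$ has at most $B_i$ ports and $2^{d_i}\le B_i/2$ slot entities. Its sum wires contribute at most $4\ell_i2^{d_i}\le2B_i$ entities, and the same bound holds for its tree gates. The position wires and link gates contribute at most $6D\le3B_0$ entities in total.

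The graph therefore has at most $9\sum_iB_i$ entities. Adding the sort entities at most doubles this number. Under (1), we can lengthen the path to obtain exactly $M$ entities.

A slot entity or port is adjacent to at most $\log M$ wire entities. A gate entity has at most three neighbors. The remaining edges number one per wire and one per port. Each slot holds at most one observed token, and there are $O(M)$ facts of $\mathtt{Next}$ and $\mathtt{Sort}$. So $|P|=O(M\log M)$.

### C.2 Symmetries of the frame

> **Claim.** Let $g_i:V_i\to Z_i$ be arbitrary functions for $0\le i\le j$, and put $\tau=\sum_i\sum_{u\in V_i}g_i(u)$. There is a permutation of the entities that preserves the frame and acts on all tokens by
> $$\mathtt T_i[u,z]\ \mapsto\ \mathtt T_i[u+\tau^{(i)},\,z+g_i(u)].\tag{4}$$

*Proof.* Define a permutation $\theta$ of the wires and a bit $\varepsilon(w)$ for each wire by

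$$
\begin{aligned}
\theta(p_t)&=p_t,&\varepsilon(p_t)&=\tau_t,\\
\theta(s_{i,t,A})&=s_{i,t,A+\tau^{(i)}},\qquad&\varepsilon(s_{i,t,A})&=\sum_{u\in A}g_i(u)_t.
\end{aligned}
$$

The map $\theta$ fixes each link gate and permutes the tree gates of each sort. The bits $\varepsilon$ sum to zero on a tree gate, because a cell is the disjoint union of its children. They sum to zero on a link gate by the definition of $\tau$.

Fix all path entities, and map the others by

$$
\begin{aligned}
(w,\beta)&\mapsto(\theta w,\ \beta+\varepsilon(w)),\\
(\gamma,\alpha)&\mapsto(\theta\gamma,\ \alpha'),\quad\text{where }\alpha'(\theta w)=\alpha(w)+\varepsilon(w),\\
b_{i,u}&\mapsto b_{i,u+\tau^{(i)}},\\
(i,u,a,\alpha)&\mapsto\big(i,\ u+\tau^{(i)},\ a,\ \alpha+g_i(u)|_{J_{i,a}}\big).
\end{aligned}
$$

Each $\alpha'$ has sum zero, so this is a well-defined permutation that preserves sorts.

Edges within wires, between gates and wires, and between slots and ports are preserved by definition. Edges between slots and position wires are preserved because $\varepsilon(p_t)=\tau_t$. Edges between ports and sum wires are preserved because $\varepsilon(s_{i,t,\{u\}})=g_i(u)_t$. The action on ports gives (4). ∎

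### C.3 The queries are tied

Fix $z\in V$ and $F\subseteq N$. Write $F=\{\mathtt T_i[0,0]:i\in S\}$ with $S\subseteq\{1,\dots,j\}$. Apply the claim with

$$g_0(z^{(0)})=z,\qquad g_i(0)=z^{(i)}\quad\text{for }i\in\{1,\dots,j\}\setminus S,$$

and all other values zero. Then $\tau=z^{(0)}+\sum_{i\in S}z^{(i)}$. We follow the tokens of the world $P\cup F\cup\{e_0\}$ under (4).

- *Box $0$.* The world contains $\mathtt T_0[u,0]$ for every $u\in V_0$. The token with $u=z^{(0)}$ maps to $\mathtt T_0[0,z]=e_z$. The others map onto the tokens $\mathtt T_0[u',0]$ with $u'\ne0$.
- *Box $i\in S$.* The world contains $\mathtt T_i[u,0]$ for every $u\in V_i$. These tokens are permuted by a translation of the slots.
- *Box $i\notin S$, $i\ge1$.* The world contains only the tokens $\mathtt T_i[u,0]$ with $u\ne0$. Each is fixed, since $\tau^{(i)}=0$ and $g_i(u)=0$.

So $P\cup F\cup\{e_0\}$ and $P\cup F\cup\{e_z\}$ have the same type for every $F$. By Lemma 1, $e_z$ is tied with $e_0$.

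### C.4 Color refinement distinguishes all entities

Call an entity *pinned* if it is alone in its stable color class. The path entities are pinned by their distances from the start of the path, so the stable coloring refines the sorts. Consequently, an entity is pinned if it is the only one of its sort adjacent to all of some given pinned entities.

If one entity of a wire is pinned, so is the other, which is its only neighbor of the same sort. We then call the wire pinned.

**(i) Slots and position wires.** In box $i$, the entity $b_{i,0}$ is the only slot entity with no adjacent port occurring in a positive token. It is therefore pinned. This pins $(p_t,0)$ for each $t\in I_i$. All position wires are thus pinned, and their adjacencies pin all slot entities.

**(ii) Leaf wires.** Let $(i,u)\ne(0,0)$. The only observed token in this slot, positive or negative, is $\mathtt T_i[u,0]$. So $(i,u,a,0)$ is the only port of its sort that is adjacent to $b_{i,u}$ and occurs in an observed token. It is pinned, and it pins the wires $s_{i,t,\{u\}}$ for $t\in J_{i,a}$.

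**(iii) Propagation through a gate.** Suppose all wires of a gate $\gamma$ but one are pinned. A wire belongs to at most one gate of each sort, and an assignment with sum zero is determined by all but one of its values. Hence every entity $(\gamma,\alpha)$ is pinned. All but one of its neighbors are already pinned, so the last one is too. Thus the remaining wire is pinned.

**(iv) All wires.** Applying (iii) upward from the leaves pins $s_{i,t,A}$ whenever $i\ge1$ or $0\notin A$. The link gates then pin the wires $s_{0,t,V_0}$. Now descend through the cells of $V_0$ that contain $0$. At each step the parent wire and the sibling wire are pinned, so (iii) pins the next wire.

All wires and slot entities are now pinned, and their adjacencies pin every gate entity and every port. ∎

In particular, the knowledge graph is rigid. The queries are pairwise non-isomorphic, and $\operatorname{tie}(\mathcal K)\ge2^D$.

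## D Proofs of Theorems 4 and 5

**Proof of Theorem 4.** For $h\le M$, we have $\lambda\le2M\log M$. For a graph with exactly $h-1$ negative facts, Theorem 2 gives

$$\operatorname{tie}(\mathcal K)\le h\binom\lambda h\le2^h\Big(\frac{3\lambda}{h}\Big)^h\le\Big(\frac{12M\log M}{h}\Big)^h.$$

The last expression increases with $h$ on $[1,M]$, so it also covers graphs with fewer negative facts.

For the lower bound, put $y=M/(72h\log M)$. We must show $\operatorname{tie}(M,j)\ge(y/2)^h$. If $y<2$, a single latent fact suffices. Otherwise take $d_0=d=\lfloor\log y\rfloor$ and $r=D=hd$. The right side of (1) is

$$18\,(2hd\,2^d+2jd\,2^d)\le72\,hd\,2^d\le M.$$

Proposition 3 gives $2^{hd}\ge(y/2)^h$ pairwise non-isomorphic tied facts. The arity is at most $\max(2,hd)$, and $d\le\log M$. ∎

**Proof of Theorem 5.** Let $0\le j\le r+1$. For large $M$, put

$$m=\log\frac{M}{36r(j+1)},\qquad d=\lfloor\rho m\rfloor,\qquad d_0=\Big\lfloor\rho m\Big(1-\frac{j}{r+1}\Big)\Big\rfloor.$$

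Then $d\ge1$, $d_0\ge0$ and $D\ge1$. We have $d+d/r\le m$ and

$$d_0+\frac Dr=\frac{d_0}{\rho}+\frac{jd}{r}\le m\Big(1-\frac j{r+1}\Big)+\frac{jm}{r+1}=m.$$

So the right side of (1) is at most $18r(j+1)2^{m+1}=M$. Also,

$$D=d_0+jd\ge(\rho+j\rho^2)\,m-(j+1).$$

Proposition 3 now gives $\operatorname{tie}_r(M,j)\ge2^D=\Omega(M^{\rho+j\rho^2})$.

For $j=r+1$, the exponent equals $r$. The queries are then all the facts of $\mathtt T_0$ on a product of $r$ sets of ports. The product has size $\Omega(M^r)$, so each of these sets has size $\Omega(M)$. The lower bound extends to larger $j$, since $\operatorname{tie}_r(M,j)$ is nondecreasing in $j$.

Conversely, the unique smallest member of the deck of $e$ is the type of $P\cup\{e\}$. Counting its facts of each predicate determines the predicate of $e$. Tied facts therefore share a predicate, and $\operatorname{tie}_r(M,j)\le M^r$ for every $j$.

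Finally, for $j\le r-2$, Theorem 4 gives $\operatorname{tie}_r(M,j)=O((M\log M)^{r-1})=o(M^r)$. ∎
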